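# Lower Bounds on the Number of Resamples in the Double Bootstrap for the Extreme-value Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double bootstrap of Draisma, de Haan, Peng and Pereira selects the number $k$ of upper order statistics by minimizing averages over $r$ resamples. Its theory concerns $r=\infty$, and we ask how far $r$ can be lowered. Let $r\ge3$ be fixed and cap the squared error at one. For the moment estimator, assume $\gamma\notin\{0,1\}$ and a second order condition under which the estimator and its auxiliary statistic have biases of exact order $(k/n)^\beta$. Then the mean squared error has the optimal order if and only if $r>\max(6,\,2+4\beta)$. Below this threshold a power of $n$ is lost, and we find its exponent. For Pickands' estimator, under the corresponding condition on the quantile density, ties give a different obstruction: with resamples of size $n^{1-\epsilon}$, the number $r$ must be at least of order $1/\epsilon$.

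*Key words & phrases:* Double bootstrap, number of resamples, moment estimator, Pickands estimator, mean squared error, lower bound.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$, extreme-value index $\gamma$ and order statistics $X_{n,1}\le\dots\le X_{n,n}$. Put $M^{(j)}=k^{-1}\sum_{i<k}(\log X_{n,n-i}-\log X_{n,n-k})^j$. The moment estimator of Dekkers et al. (1989) is
$$\hat\gamma_2(k)=M^{(1)}+1-\tfrac12\big(1-(M^{(1)})^2/M^{(2)}\big)^{-1},$$
and the generalized Pickands estimator, with $0<\theta<1$, is
$$\hat\gamma_\theta(k)=\frac1{\log(1/\theta)}\log\frac{X_{n,n-[k\theta^2]}-X_{n,n-[k\theta]}}{X_{n,n-[k\theta]}-X_{n,n-k}}.$$
If the bias has order $(k/n)^\beta$, the best non-random $k$ has order $n^\kappa$, where $\kappa=2\beta/(1+2\beta)$. The asymptotic mean squared error then has order $n^{-\kappa}$.

Draisma et al. (2000), cited below as DHPP, estimate this $k$ by a double bootstrap, following Hall (1990) and Danielsson et al. (2001). See Gomes and Oliveira (2001) for variants and Belzile and Davison (2026) for a survey. The theorems of DHPP use exact bootstrap expectations and give convergence in probability. Their Section 6 leaves open the effect of the number and size of the resamples.

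For confidence intervals very few resamples can suffice (Hall (1986); Lam (2022)). We show that, for the mean squared error after selecting $k$, there is a sharp finite threshold. For the moment estimator with $\beta\le1$, under the assumptions of Section 3, seven resamples give the optimal order, while three, four, five and six do not. Unlike minimax bounds such as that of Carpentier and Kim (2015), our bounds concern one procedure and hold at every distribution satisfying the assumptions.

The closest earlier work we know is Bauer and Reiß (2008). They minimize the distance between two estimators in a Gaussian inverse problem, and give a sufficient dimension condition for optimal risk. The exponent $r-2$ below is the classical one for an $r$-dimensional walk to hit a small ball (Dvoretzky and Erdős (1951)). Here the risk is decided by events of polynomially small probability. We therefore need two-sided hitting estimates for dependent resamples, at distances much smaller than our Gaussian approximation can resolve.

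Section 2 describes the procedure. Sections 3 and 4 state the results for the two estimators, and Section 5 has the proofs. An appendix checks a condition on the plug-in factor of DHPP. We do not treat $r=1,2$.

## 2 Outline

Fix $0<\epsilon<1/2$ and put $n_1=[n^{1-\epsilon}]$, $n_2=[n_1^2/n]$. As in Remark 3.1 of DHPP, for sample size $m$ we consider only $k\in I_m=\mathbb N\cap[\log m,\,m/\log m]$. The auxiliary statistic for the moment estimator is $T(k)=\hat\gamma_2(k)-\hat\gamma_3(k)$, where
$$\hat\gamma_3(k)=\sqrt{M^{(2)}/2}+1-\tfrac23\big(1-M^{(1)}M^{(2)}/M^{(3)}\big)^{-1}.$$
For Pickands' estimator it is $T(k)=\hat\gamma_\theta(k)-\hat\gamma_\theta(k\theta^2)$. As in the simulations of DHPP, $T$ is not truncated. An undefined statistic is given the value $\infty$.

**Step 1:** Draw $r$ resamples of size $n_1$ with replacement. Let $\mathbf T(k)\in\mathbb R^r$ list their values of $T(k)$.

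**Step 2:** Let $k_1^*$ be the smallest minimizer of $|\mathbf T(k)|^2/r$ over $I_{n_1}$.

**Step 3:** Obtain $k_2^*$ in the same way from $r$ new resamples of size $n_2$.

**Step 4:** Let $\hat k$ be the element of $I_n$ nearest to $\hat C\,(k_1^*)^2/k_2^*$, where $\hat C$ is a plug-in factor.

Write $K_0=n^\kappa$, $K_1=n_1^\kappa$ and $K_2=n_2^\kappa$, so that $K_1^2/K_2\sim K_0$. We study the normalized risk
$$\mathcal R_n=K_0\,\mathrm E\min\{(\hat\gamma(\hat k)-\gamma)^2,\,1\}.$$
The optimal order is attained when $\mathcal R_n$ is bounded. The cap is there because the estimators can be undefined with positive probability. Our lower bounds hold a fortiori without it.

Call an event *negligible* if its probability is $O(n^{-p})$ for every $p$. In Section 3, $\hat C$ may be any statistic such that, for some constant $C$ and outside a negligible event,
$$(\log n)^{-C}\le\hat C\le C,\qquad \hat C\ge1/C\ \text{ whenever } k_1^*\ge K_1^{1/4}.\tag{2.1}$$
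The factor of DHPP has this property (see the appendix).

Informally, the threshold arises as follows. The path $\mathbf T$ may pass close to the origin at a small $k$. For this reason $\tau_i=k_i^*/K_i$ falls below $x$ with probability about $x^{(r-2)/2}$. Since $\hat k/K_0\approx\tau_1^2/\tau_2$, the variance involves $\mathrm E\tau_1^{-2}$ and the squared bias involves $\mathrm E\tau_2^{-2\beta}$.

## 3 Main results for the moment estimator

Let $U$ be the inverse of $1/(1-F)$, $\gamma_+=\gamma\vee0$ and $\gamma_-=\gamma\wedge0$. Put $g(x)=(e^{\gamma_-x}-1)/\gamma_-$, read as $x$ when $\gamma_-=0$. We assume $U(\infty)>0$ and the second order condition of DHPP with $\rho<0$: for some functions $\sigma>0$ and $A$, as $t\to\infty$,
$$\frac1{A(t)}\Big(\frac{\log U(te^x)-\log U(t)}{\sigma(t)}-g(x)\Big)\to H(x):=\frac1\rho\Big(\frac{e^{(\rho+\gamma_-)x}-1}{\rho+\gamma_-}-g(x)\Big).\tag{3.1}$$

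With $y_j=M^{(j)}/\sigma^j$ we have $\hat\gamma_2=\Phi(\sigma,y)$ and $T=\Psi(\sigma,y)$, where
$$\Phi=\sigma y_1+1-\tfrac12(1-y_1^2/y_2)^{-1},\qquad \Psi=\Phi-\sigma\sqrt{y_2/2}-1+\tfrac23(1-y_1y_2/y_3)^{-1}.$$
For $j=1,2,3$ let $\mu_j=\int_0^\infty g^je^{-x}dx$ and $\omega_j=\int_0^\infty jg^{j-1}He^{-x}dx$. Then $\Phi(\gamma_+,\mu)=\gamma$ and $\Psi(\gamma_+,\mu)=0$. Derivatives without an argument are taken at $(\gamma_+,\mu)$.

**Condition M.** Relation (3.1) holds and $\gamma\notin\{0,1\}$. For some $\beta>0$, the functions $t^\beta A(t)$ and $t^\beta(\sigma(t)-\gamma_+)$ have finite limits $\lambda_1$ and $\lambda_2$. The bias constants
$$b=\lambda_1\,\omega\cdot\nabla_y\Phi+\lambda_2\,\partial_\sigma\Phi,\qquad \bar b=\lambda_1\,\omega\cdot\nabla_y\Psi+\lambda_2\,\partial_\sigma\Psi$$
are non-zero.

*Remark 3.1.* Apart from $\gamma=1$ and vanishing bias constants, this covers the setting of Corollary 3.3 of DHPP, with $\beta=-\rho^*$. It also allows $\gamma=\rho$.

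We first determine how often one bootstrap stage returns far too small a value. For $m\in\{n_1,n_2\}$ let $k^*$ be the corresponding minimizer, $K=m^\kappa$, and
$$\pi_m(x)=x^{(r-2)/2}\min(1,\,x^2K).$$

**Theorem 3.1.** *Assume Condition M and fix $r\ge3$ and $\delta>0$. There is a constant $C$ such that, for large $n$ and $n^\delta/K\le x\le n^{-\delta}$,*
$$(\log n)^{-C}\pi_m(x)\le \mathrm P(k^*\le xK)\le(\log n)^{C}\pi_m(x).$$

Now put $\kappa_2=(1-2\epsilon)\kappa$ and
$$\Lambda_1=\tfrac14(6-r)_+(1-\epsilon)\kappa,\qquad \Lambda_2=\max_{0\le s\le\min(\kappa_2,\,1-\kappa)}\big\{(2\beta+1-\tfrac r2)s-(2s-\kappa_2)_+\big\}.$$

**Theorem 3.2.** *Assume Condition M and (2.1), and fix $r\ge3$. Let $r_0=\max(6,\,2+4\beta)$. There are constants $c,C>0$ such that, for large $n$:*

*(i) if $r>r_0$, then $c\le\mathcal R_n\le C$;*

*(ii) if $r=r_0$, then $c\log n\le\mathcal R_n\le(\log n)^C$;*

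*(iii) if $r<r_0$, then $\mathcal R_n=n^{\Lambda+o(1)}$ with $\Lambda=\max(\Lambda_1,\Lambda_2)>0$.*

**Corollary 3.1.** *Under the same assumptions, let $\beta\le1$. Then $\mathcal R_n$ is bounded if and only if $r\ge7$. For $r=3,4,5$ we have $\mathcal R_n=K_1^{(6-r)/4+o(1)}$.*

*Remark 3.2.* Since $\beta$ can be arbitrarily large, no fixed $r\ge3$ serves all distributions satisfying Condition M.

*Remark 3.3.* The obstruction comes from the criterion in Step 2. If $1/k$ is added to it in both stages, then under Condition M and (2.1) the risk $\mathcal R_n$ is bounded for every fixed $r\ge1$.

## 4 Main results for Pickands' estimator

Here $\gamma\in\mathbb R$ is arbitrary. As in Section 4 of DHPP, we assume that $U$ is eventually differentiable and
$$U'(t)=a_0t^{\gamma-1}\big(1+(a_1+o(1))t^{-\beta}\big),\qquad a_0>0,\ a_1\ne0,\ \beta>0.\tag{4.1}$$

The threshold in Theorem 3.2 does not involve $\epsilon$. For Pickands' estimator there can be no such threshold. The statistic $T(k)$ uses only five observations, and all resamples may happen to use the same five.

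**Theorem 4.1.** *Assume (4.1), fix $r\ge3$, and let $\hat C$ be bounded above by a constant. Then*
$$\mathcal R_n\ge n^{\kappa(1+\epsilon)/2-5\epsilon(r-1)-o(1)}.$$
*In particular, $\mathcal R_n$ can be bounded only if $r\ge1+\kappa(1+\epsilon)/(10\epsilon)$.*

*Remark 4.1.* We do not prove a matching upper bound for Pickands' estimator.

## 5 Proofs

The constants $c,C>0$ may change from line to line. So may $\ell$, which denotes a factor $(\log n)^C$. Terms $o(1)$ are uniform in $k$.

Write $X_i=U(1/V_i)$ with $V_i$ independent and uniform on $(0,1)$. A resample of size $m$ is a list of labels from $\{1,\dots,n\}$, drawn independently of the $V_i$. A draw is *private* if its label occurs nowhere else in the $2r$ resamples, and *shared* otherwise. We treat the original sample as one more list, with $m=n$. There the labels occurring in no resample count as private, and the others as shared.

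A draw with label $i$ has *position* $mV_i$. The ordered positions of a list are $t_0\le t_1\le\cdots$, so its $(k+1)$-th largest value is $U(m/t_k)$. Put $\alpha(t)=\#\{i:t_i\le t\}-t$.

**Lemma 5.1.** *Let $c_0=\min(\epsilon,1-2\epsilon)/2$. Outside a negligible event:*

*(i) no label is drawn more than $w=\log\log n$ times, and each list has at most $mn^{-c_0}$ shared draws.*

*Uniformly over labels satisfying (i), every list is* regular *outside a negligible event, meaning that:*

*(ii) $t_0>e^{-(\log n)^2}$, and if $q$ is the number of private (respectively shared) draws, then every interval of length $h$ in $(0,m)$ contains $qh/m+O(\ell(\sqrt{qh/m}+1))$ of their positions;*

*(iii) for each $k\in I_m$, at least half of the first $k$ draws, in order of position, are private.*

*Proof.* Some label is drawn more than $w$ times with probability at most $n(2rn^{-\epsilon})^w$. Reveal a given resample last, one draw at a time. Each draw repeats an earlier label with conditional probability at most $2rn^{-\epsilon}$, and the number of its shared draws is at most twice the number of repeats. The binomial tail bound gives (i).

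For (ii), a union bound handles $t_0$. The counts are sums of independent variables bounded by $w$. Apply Bernstein's inequality to intervals with integer end points and use monotonicity.

If (iii) fails, at least $j=\lceil k/2w\rceil$ of the first $k$ distinct labels are shared. The distinct labels appear in uniformly random order, so this has probability at most $\binom kj(2n^{-c_0})^j\le(Cwn^{-c_0})^j$. Here $j\to\infty$. □

Until the last part of the proof of Theorem 4.1 we condition on labels satisfying (i). Let $\mathcal G$ be generated by the positions of the shared draws of the resamples. Given $\mathcal G$, the $2r$ resamples are independent.

Statements about $\mathrm P_{\mathcal G}=\mathrm P(\cdot\mid\mathcal G)$ are meant outside a negligible event in $\mathcal G$. By Markov's inequality, a negligible event then has $\mathrm P_{\mathcal G}$-probability at most $n^{-p}$, where $p$ is fixed and as large as we need.

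For a regular list and $1\le k<k'$, property (ii) gives
$$|t_k-k|\le\ell\sqrt k,\qquad |t_{k'}-t_k-(k'-k)|\le\ell\sqrt{k'-k}.\tag{5.1}$$

Define
$$\chi=\sum_{j=1}^3\partial_{y_j}\Psi\,(g^j-\mu_j),\qquad \chi_0=\sum_{j=1}^2\partial_{y_j}\Phi\,(g^j-\mu_j),\qquad S_k(\psi)=\sum_{i<k}\psi(\log(t_k/t_i)).$$
Neither $\chi$ nor $\chi_0$ vanishes identically. Since $\mu_j=j!/\prod_{i=1}^{j}(1-i\gamma_-)$,
$$\chi(0)=-\frac d{ds}\Psi(\gamma_+,s\mu)\Big|_{s=1}=\tfrac12\big((1-\gamma_-)^2-\gamma_+\big)\ne0.\tag{5.2}$$
This is why $\gamma=1$ is excluded.

**Lemma 5.2.** *Assume Condition M. There is a power $\ell_0$ of $\log n$ such that, for regular lists and $\ell_0\le k\in I_m$,*
$$T(k)=S_k(\chi)/k+(\bar b+o(1))(k/m)^\beta+O(\ell/k).$$
*The same holds for $\hat\gamma_2(k)-\gamma$ with $\chi_0$ and $b$. In both cases $|S_k|\le\ell\sqrt k$, and $|S_{k'}-S_k|\le\ell\sqrt{k'-k}$ for $k<k'\le2k$.*

*Proof.* Let $\psi\in C^2[0,\infty)$ have polynomially bounded derivatives and satisfy $\int_0^\infty\psi e^{-x}dx=0$. Put
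$$J(t)=\int_0^\infty\alpha(te^{-x})\psi'(x)\,dx=\psi(0)t+\sum_{t_i<t}\{\psi(\log(t/t_i))-\psi(0)\}.\tag{5.3}$$
Then
$$S_k(\psi)=\psi(0)(k-t_k)+J(t_k).\tag{5.4}$$
Almost everywhere, $tJ'(t)=\psi'(0)\alpha(t)+\int_0^\infty\alpha(te^{-x})\psi''(x)dx$. Regularity therefore gives
$$|J(t)|+t|J'(t)|\le\ell\sqrt t\qquad(1\le t\le m).\tag{5.5}$$
With (5.1), this proves the two bounds on $S_k(\psi)$.

From now on let $y_j$ and $\bar\omega_j$ be the averages of $g^j$ and $jg^{j-1}H$ over the excesses $\log(t_k/t_i)$, $i<k$. By what we just proved, they are within $\ell/\sqrt k$ of $\mu_j$ and $\omega_j$.

Since $\rho<0$, we have $|H|\le C(1+g)$, and the error in (3.1) is $o(1)(1+g(x))$ uniformly in $x\ge0$. The latter is a consequence of the inequality of Drees (1998); see also Lemma 5.2 of DHPP. With $\sigma$ and $A$ evaluated at $m/t_k$, it follows for every $k\in I_m$ that
$$M^{(j)}/\sigma^j=y_j+A\bar\omega_j+o(A)(1+y_3),\qquad|\bar\omega_j|\le C(1+y_3).\tag{5.6}$$
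For $k\ge\ell_0$ we have $t_k\sim k$, and Taylor's formula at $(\gamma_+,\mu)$ finishes the proof. □

**Lemma 5.3.** *Assume Condition M and consider one resample. Fix $z,\delta>0$ and a power $\ell_1$ of $\log n$.*

*(i) For $\log m\le k\le K$, we have $\mathrm P_{\mathcal G}(\sqrt K|T(k)|\le\ell_1)\le\ell\sqrt{k/K}$.*

*(ii) For $n^\delta\le k\le Kn^{-\delta}$, we have $\mathrm P_{\mathcal G}(\sqrt K|T(k)|\le z)\ge c\sqrt{k/K}$.*

*Proof.* Condition further on $t_k$ and on which private draws are among the first $k$. Their excesses are then independent standard exponentials.

Let $Y=g(E)$ with $E$ standard exponential, and let $f$ be its density, which is monotone. Van der Corput's estimate (Stein and Wainger (2001), Proposition 2.1) bounds the integral of $\exp(i\sum_{j=1}^3\xi_ju^j)$ over any subinterval of $[0,B]$, $B\ge1$, by $CB|\xi|^{-1/3}$. The event $\{Y>B\}\cup\{f(Y)>B\}$ has probability at most $CB^{-c}$. Integrating by parts on its complement, we bound the characteristic function of $(Y,Y^2,Y^3)$ by $CB^2|\xi|^{-1/3}+CB^{-c}$.

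With $B=|\xi|^{1/12}$, this shows that some power of the characteristic function is integrable. The densities of the normalized sums therefore converge uniformly to a non-degenerate normal density (Bhattacharya and Ranga Rao (1976), Theorem 19.1). In particular, if at least $k/2$ of the first $k$ draws are private, then $y=(y_1,y_2,y_3)$ has conditional density at most $Ck^{3/2}$.

(i) Suppose that at least $k/2$ of these draws are private and that $y_2-y_1^2<(2\log n)^{-2}$. Then at least $k/4$ private values of $Y$ lie in one interval of length $2/\log n$. This has probability at most $2^k(C(\log n)^{-c})^{k/4-1}$, which is negligible.

Regular lists satisfy $|y-\mu|\le\ell/\sqrt k$; for $k<\ell_0$ this follows from the bound on $t_0$. Since $y_1y_3\ge y_2^2$, outside a negligible event we have
$$|y-\mu|\le\ell/\sqrt k,\qquad\min(y_1,\ y_2-y_1^2,\ y_3-y_1y_2)\ge1/\ell.$$
Near such points $\Psi$ is $\ell$-Lipschitz. As $(k/m)^\beta\le K^{-1/2}$, (5.6) gives $|T(k)-\Psi(\gamma_+,y)|\le\ell K^{-1/2}$. Moreover,
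$$-\partial_{y_3}\Psi(\gamma_+,y)=\tfrac23y_1y_2(y_3-y_1y_2)^{-2}\ge1/\ell.$$
The event in (i) thus confines $y$ to a fixed set of volume at most $\ell k^{-1}K^{-1/2}$. The density bound gives (i).

(ii) For a regular list, $t_k\sim k$ and $(1+o(1))k$ of the first $k$ draws are private. The shared draws contribute $O(\ell(n^{-c_0/2}\sqrt k+1))=o(\sqrt k)$ to $k(y-\mu)$, by (5.3) and (5.4) applied to their own centred counting function. These three properties are determined by the conditioning. When they hold, $\sqrt k(y-\mu)$ has conditional density at least $c$ on the unit ball.

On that ball $|T(k)-\Psi(\gamma_+,y)|\le C(k/m)^\beta=o(K^{-1/2})$. Since $\Psi(\gamma_+,\mu)=0$ and $\partial_{y_3}\Psi\ne0$, the part of the ball where $\sqrt K|\Psi(\gamma_+,y)|\le z/2$ has volume at least $c\sqrt{k/K}$. □

Let $\mathcal F_k$ be generated by $\mathcal G$ and by the labels and positions of the first $k+1$ draws in each resample of the stage under consideration. These resamples remain independent given $\mathcal F_k$.

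**Lemma 5.4.** *Consider one resample. Let $n^\delta\le k<k'\le m/\log m$, and let $I$ be an $\mathcal F_k$-measurable interval. Then*
$$\mathrm P(t_{k'}\in I,\ \text{the list is regular}\mid\mathcal F_k)\le C(|I|+\ell)/\sqrt{k'-k}.$$
*Under Condition M the same holds with $S_{k'}(\chi)$ in place of $t_{k'}$.*

*Proof.* Put $d=k'-k$. By increasing $k$ we may assume that $d\le c_*k$, with $c_*$ a small constant; this changes only $C$. We may also assume that $d$ exceeds a large power of $\log n$ and that $t_k\le m/2$.

Given $\mathcal F_k$, the remaining private positions are independent and uniform on $(t_k,m)$. Write the first $d$ of them as $t_k+Ru_i$ with $u_1<\dots<u_d=1$. Then $R$ is independent of $u$ and, being a scaled beta variable, has density at most $C/\sqrt d$. Since $t_{k'}\le t_k+R$, both statistics in the lemma are functions of $(R,u)$.

Fix $u$ and take values $R<R'$, each of which can be completed to a regular list. Let $t$ and $t'$ be the two values of $t_{k'}$, so that $0\le t'-t\le R'-R$. Put $\tilde t=t_k+(t-t_k)R'/R$. Regularity gives $t-t_k\sim d\sim R$, and hence $\tilde t-t\sim R'-R$.

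The second list has as many draws up to $\tilde t$ as the first has up to $t$, plus the shared draws in $(t,\tilde t]$. So $t'\le\tilde t$, and the second list has at most $2n^{-c_0}(\tilde t-t)+\ell$ draws in $(t',\tilde t]$. By regularity $\tilde t-t'\le o(1)(\tilde t-t)+\ell$. Therefore
$$t'-t\ge(R'-R)/2-\ell.$$

Now take $\psi=\chi$ in (5.3). At a fixed argument, moving the $d$ points changes $J$ by at most $C(d/k)(R'-R)$. By (5.5), moving the argument from $t$ to $t'$ changes it by $o(R'-R)$. If $c_*$ is small, (5.2) and (5.4) show that $S_{k'}(\chi)$ changes by at least $c(R'-R)-\ell$.

For either statistic, the admissible values of $R$ thus form a set of diameter at most $C(|I|+\ell)$. □

For a standard Brownian motion $W$ and $\psi\in\{\chi,\chi_0\}$ put
$$Z(t)=\psi(0)W(t)+\int_0^\infty W(te^{-x})\psi'(x)\,dx=\int_0^t\psi(\log(t/s))\,dW(s).$$
This continuous Gaussian process is self-similar with index $1/2$ and has positive variance. The process $Z-\psi(0)W$ is continuously differentiable on $(0,\infty)$.

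**Lemma 5.5.** *Fix a list and a number $0\le t_*\le m^\kappa$. On an enlarged probability space there is a Brownian motion $W$ such that, outside a negligible event,*
$$S_k(\psi)=Z(k)+O\big(\ell(\sqrt{t_*}+k^{1/4}+n^{-c_0/2}\sqrt k)\big)\qquad(\ell_0\le k\in I_m).$$
*It is independent of the shared positions and of the private draws with position at most $t_*$. For the resamples these motions can be taken mutually independent, and jointly independent of $\mathcal G$ and of all such draws.*

*Proof.* Condition on the information just named. The other private positions are independent and uniform on $(t_*,m)$. By regularity their number is $(1+O(n^{-c_0}))(m-t_*)$.

By Komlós et al. (1975), the centred counting function of $q$ uniform points can be coupled with $\sqrt q$ times a Brownian bridge so that the uniform distance exceeds $C\log q+x$ with probability at most $Ce^{-cx}$. Apply this separately to each list. Use regularity for the conditioned draws, and the modulus of continuity of $W$ to remove the time shift $t_*$. For some random slope $\zeta=O(1)$ we obtain
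$$\alpha(t)=W(t)+\zeta t+O\big(\ell(1+\sqrt{t_*}+n^{-c_0/2}\sqrt t)\big).$$
By (5.1), (5.4), (5.5) and regularity,
$$S_k(\psi)=\psi(0)\alpha(k)+J(k)+O(\ell k^{1/4}).$$
Substitute the first relation into the second. The slope cancels because $\psi(0)+\int_0^\infty e^{-x}\psi'(x)dx=0$. Outside a negligible event, the range $x>2(\log n)^2$ contributes $O(1)$ to each integral. □

Let $\mathbf Z$ consist of $r$ independent copies of $Z$ with $\psi=\chi$, and let $\mathbf 1=(1,\dots,1)$. Combine Lemmas 5.2 and 5.5 and rescale time by $K$. If $t_*\le Kn^{-\delta}$, there is $c_1=c_1(\delta)>0$ such that, outside a negligible event,
$$\sqrt K\,\mathbf T(xK)=x^{-1}\mathbf Z(x)+\bar bx^\beta\mathbf 1+o(1+x^\beta)\qquad(xK\in I_m,\ x\ge n^{-c_1}).\tag{5.7}$$

**Lemma 5.6.** *Let $0<\eta\le1$, and let $f:[1,2]\to\mathbb R^r$ be non-random and $\eta^{-1}$-Lipschitz. Then $\mathrm P(\min_{[1,2]}|\mathbf Z+f|\le\eta)\le C\eta^{r-2}$.*

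*Proof.* The derivative of $\mathbf Z-\chi(0)\mathbf W$ exceeds $1/\eta$ somewhere on $[1,2]$ with probability at most $Ce^{-c/\eta^2}$. Otherwise, a visit to the ball during $[t,t+\eta^2]$ forces
$$|\mathbf Z(t)+f(t)|\le3\eta+|\chi(0)|\sup_{0\le s\le\eta^2}|\mathbf W(t+s)-\mathbf W(t)|.$$
The supremum is independent of $\mathbf Z(t)$, which has a bounded density. The inequality therefore has probability at most $C\eta^r$. Sum over $\lceil\eta^{-2}\rceil$ intervals. □

**Lemma 5.7.** *Assume Condition M, fix $r\ge3$ and $\delta>0$, and put $\tau=k^*/K$.*

*(a) For $x\ge1$, $\mathrm P_{\mathcal G}(\tau\ge x)\le Ce^{-cx^{2\beta}}+n^{-p}$. If all resamples are regular, then $\tau\le\ell$.*

*(b) For $x\le1$, $\mathrm P_{\mathcal G}(\tau\le x)\le\min\{\ell\pi_m(x),\ Cx^{(r-2)/2-\delta}\}$.*

*(c) For $n^\delta/K\le x\le n^{-\delta}$, $\mathrm P_{\mathcal G}(\tau\le x)\ge\pi_m(x)/\ell$. If also $x\ge n^\delta K^{-1/2}$, the lower bound improves to $cx^{(r-2)/2}$.*

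*Proof.* Put $Q(k)=\sqrt K|\mathbf T(k)|$, so that $Q(k^*)\le Q(\lceil K\rceil)$. Let $\Omega$ be the event that the $r$ resamples are regular, and let $\mathbf S_k$ list their values of $S_k(\chi)$.

(a) On $\Omega$, Lemma 5.2 gives $Q(\lceil K\rceil)\le\ell$, and $Q(xK)\ge cx^\beta-\ell$ for $x\ge1$. Thus $\tau\le\ell$. By (5.7),
$$\mathrm P_{\mathcal G}(Q(\lceil K\rceil)>z)\le Ce^{-cz^2}+n^{-p}.\tag{5.8}$$
For large $x$, outside a negligible event, $\tau\ge x$ requires either $Q(\lceil K\rceil)\ge cx^\beta$ or $|\mathbf Z(s)|\ge cs^{1+\beta}$ for some $s\ge x$. Use (5.8) for the first event, and Gaussian tail bounds on dyadic intervals for the second.

(b) Let $n^\delta\le N\le K$ and $h=N/\sqrt K+1$, and fix a power $\ell_1$ of $\log n$. Place a grid of mesh $\lceil h^2\rceil$ on $[N,2N]$. If $Q(k)\le\ell_1$ somewhere in this block and $\Omega$ holds, Lemma 5.2 gives $|\mathbf S_{k'}|\le\ell h$ at some grid point $k'$. By Lemma 5.4, each grid point contributes at most $(\ell h/\sqrt N)^r$. Hence
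$$\mathrm P\Big(\min_{N\le k\le2N}Q(k)\le\ell_1,\ \Omega\ \Big|\ \mathcal F_{[N/2]}\Big)\le\ell\,(N/K+1/N)^{(r-2)/2}.\tag{5.9}$$
For $k\le K$, Lemma 5.3(i) gives $\mathrm P_{\mathcal G}(k^*=k)\le\ell(k/K)^{r/2}$. Sum this bound over $k\le\sqrt K$, and sum (5.9) over dyadic blocks above $\sqrt K$, in both cases stopping at $xK$. The result is $\ell\pi_m(x)$.

This implies the second bound for $x\le n^{-c_1}$. For $n^{-c_1}\le x\le1/2$, take $z=C\sqrt{\log(1/x)}$ in (5.8). By (5.7), self-similarity and Lemma 5.6 with $f=0$,
$$\mathrm P_{\mathcal G}(x\le\tau\le2x)\le C(x\log(1/x))^{(r-2)/2}.$$
A dyadic sum completes (b).

(c) Let $N=[xK/4]$, and let $z\in(0,1)$ be a constant chosen below. Put $A_k=\{Q(k)\le z\}\in\mathcal F_k$ for $N\le k\le2N$. Lemma 5.3(ii) and conditional independence give $\mathrm P_{\mathcal G}(A_k)\ge cx^{r/2}$.

Now let $h=N/\sqrt K+\ell$, with $\ell$ at least as large as in Lemmas 5.2 and 5.4. On $\Omega\cap A_k$ we have $|\mathbf S_k|\le Ch$. Take a grid of mesh $\lceil Lh^2\rceil$ in $[N,2N]$, and let $A^\cup$ be the union of the $A_k$ over this grid. Given $\mathcal F_k$, the probability that $\Omega$ and a later grid event both occur is at most $\sum_{j\ge1}(C/\sqrt{jL})^r$, by Lemma 5.4. As $r\ge3$, this is at most $1/4$ for a large constant $L$. Decomposing $A^\cup$ according to the last grid event that occurs gives
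$$\mathrm P_{\mathcal G}(A^\cup)\ge c\,(N/h^2)\,x^{r/2}.$$
The right side has the size claimed in (c). It remains to show that, given $A^\cup$, with probability at least $1/2$ we have $Q(k)>z$ for all $k\ge4N$.

By (5.9), a failure in the range $4N\le k\le Kn^{-c_1}$ has conditional probability $o(1)$. For larger $k$ use (5.7) with $t_*=3N$. Then $\mathbf Z$ is independent of $\mathcal G$ and of the event $A^\cup\cap\{t_{2N}\le t_*\text{ in each resample}\}$, which differs negligibly from $A^\cup$.

Choose a constant $x_0$ so large that $|\bar b|x_0^\beta\ge4$ and
$$\mathrm P\big(|\mathbf Z(s)|\ge|\bar b|s^{1+\beta}/4\text{ for some }s\ge x_0\big)\le1/8.$$
This deals with $k\ge x_0K$. On each dyadic block $[sK,2sK]$ with $s\le x_0$, apply Lemma 5.6 after rescaling, with $f(u)=\bar bs^{\beta+1/2}u^{1+\beta}\mathbf 1$ and $\eta=4z\sqrt s$. Its hypotheses hold when $z$ is small. The sum over the blocks is at most $C(z\sqrt{x_0})^{r-2}$, and we choose $z$ to make this at most $1/8$. □

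*Proof of Theorem 3.1.* Take expectations in Lemma 5.7(b) and (c). Negligible events do not matter, since $\pi_m(x)\ge n^{-r}$. □

*Proof of Theorem 3.2.* Let $\tilde k$ be the element of $I_n$ nearest to $(k_1^*)^2/k_2^*$. Put $\tilde x=\tilde k/K_0$, $\phi(x)=x^{-1}+x^{2\beta}$ and
$$\mathcal L=K_0\min\{(\hat\gamma_2(\hat k)-\gamma)^2,1\},\qquad \mathcal E=\{k_1^*\ge K_1^{1/2-\epsilon/4}\}.$$
Since $\mathcal L\le n$, negligible events can be ignored.

*Reduction to $\tilde x$.* Lemma 5.2, the cap for $\hat k<\ell_0$, and (2.1) give
$$\mathcal L\le\ell\,\phi(\tilde x).\tag{5.10}$$
On $\mathcal E$ we have $\tilde k\ge n^{\kappa\epsilon/2}/\ell$, because $\tau_2\le\ell$. Also $1/C\le\hat k/\tilde k\le C$ there. Apply Lemmas 5.2 and 5.5 to the original sample with $t_*=0$. For $n^{\kappa\epsilon/3}\le xK_0\in I_n$ they give
$$\sqrt{K_0}\,(\hat\gamma_2(xK_0)-\gamma)=x^{-1}Z_0(x)+bx^\beta+o(\sqrt{\phi(x)}).$$
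Here $Z_0$ corresponds to $\chi_0$ and is independent of all resamples, hence of $\tilde x$ and $\mathcal E$.

The supremum of $Z_0^2$ over $[1/C,C]$ has finite mean. Moreover, with positive probability $\operatorname{sign}(b)Z_0\ge1$ throughout that interval. To see this, choose $a>1$ with $\int_0^\infty e^{-ax}\chi_0(x)dx\ne0$. The Cameron–Martin shift of $W$ by a multiple of $(t\wedge C)^a$ then adds any desired multiple of $t^a$ to $Z_0$ on $[0,C]$. By self-similarity,
$$c\,\mathrm E[\phi(\tilde x);\mathcal E]-o(1)\le\mathrm E[\mathcal L;\mathcal E]\le C\,\mathrm E[\phi(\tilde x);\mathcal E]+o(1).\tag{5.11}$$

*Upper bounds.* Since $(n/K_0)^{2\beta}=K_0$,
$$\phi(\tilde x)\le C\big(1+\tau_2\tau_1^{-2}+\min\{K_0,\ \tau_1^{4\beta}\tau_2^{-2\beta}\}\big).$$
Let $r>r_0$. By Lemma 5.7, for small $\delta$ the conditional means of $\tau_1^{-2-\delta}$, of $\tau_2^{-2\beta}$ and of any fixed positive power of $\tau_i$ are bounded. Outside $\mathcal E$, the factor $\ell$ in (5.10) is at most $\tau_1^{-\delta}$. As $\tau_1$ and $\tau_2$ are independent given $\mathcal G$, we get $\mathcal R_n\le C$.

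For any $r\ge3$, we have $\tau_i\le\ell$. So (5.10), Lemma 5.7(b) and a dyadic decomposition give
$$\mathcal R_n\le\ell\max_{1/K_1\le x\le1}x^{-2}\pi_{n_1}(x)+\ell\max_{1/K_2\le x\le1}\min(K_0,x^{-2\beta})\,\pi_{n_2}(x).$$
The first maximum is attained at $x=1$ or $x=K_1^{-1/2}$ and has order $n^{\Lambda_1}$. In the second we may restrict to $x\ge n^{\kappa-1}$, because $\pi_{n_2}$ is increasing. Substituting $x=n^{-s}$ shows that it has order $n^{\Lambda_2}$. This proves all the upper bounds.

*Lower bounds.* By Lemma 5.7 there is a constant $C$ with $\mathrm P_{\mathcal G}(\tau_i\ge1/C)\ge1/2$ for $i=1,2$. Since $\phi\ge1$, (5.11) gives $\mathcal R_n\ge c$.

On $\mathcal E\cap\{\tau_2\ge1/C\}$ we have $\phi(\tilde x)\ge c\tau_1^{-2}$. On $\{\tau_1\ge1/C\}$ we have $\phi(\tilde x)\ge c\min(\tau_2^{-2\beta},K_0/\ell)$. Conditional independence and (5.11) yield
$$\mathcal R_n\ge c\,\mathrm E[\tau_1^{-2};\mathcal E]+c\,\mathrm E\min(\tau_2^{-2\beta},K_0/\ell).\tag{5.12}$$

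Lemma 5.7(b) gives $\mathrm P(\mathcal E^c)\le\ell K_1^{-(r-2)/4}$. By part (c), therefore,
$$\mathrm P(\mathcal E,\ \tau_1\le x)\ge cx^{(r-2)/2}\qquad(n^\delta K_1^{-1/2}\le x\le n^{-\delta}).$$
For $r<6$, take the smallest such $x$ and let $\delta\downarrow0$. This gives $\mathcal R_n\ge n^{\Lambda_1-o(1)}$. For $r=6$, integration against $2x^{-3}dx$ gives $\mathcal R_n\ge c\log n$.

For the second term of (5.12), use Lemma 5.7(c) at $x=n^{-s}$ with $0<s<\min(\kappa_2,1-\kappa)$. Maximizing over $s$ gives $\mathcal R_n\ge n^{\Lambda_2-o(1)}$. If $r=2+4\beta$, integrate the bound $cx^{2\beta}$ against $x^{-2\beta-1}dx$ over $[n^{-2s},n^{-s}]$, with $s$ small. This again gives $c\log n$. □

*Proof of Corollary 3.1.* For $\beta\le1$ we have $r_0=6$ and $2\beta+1-r/2\le(6-r)/2<2$. Hence $\Lambda_2\le(6-r)_+\kappa_2/4\le\Lambda_1$. □

*Proof of Remark 3.3.* Relations (5.7), (5.8), (5.10) and (5.11), and Lemma 5.7(a), use neither $r\ge3$ nor the absence of the added term. With that term, $\tau\le x$ implies $Q(\lceil K\rceil)^2/r+1\ge1/x$. By (5.8), all negative moments of $\tau$ are bounded, and the proof of Theorem 3.2(i) applies. □

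*Proof of Theorem 4.1.* Put $k^{(j)}=[k\theta^j]$ for $0\le j\le4$, and $D_j=U(m/t_{k^{(j+1)}})-U(m/t_{k^{(j)}})$. Then
$$T(k)=\frac1{\log(1/\theta)}\log\frac{D_1D_2}{D_0D_3}.$$
Regard this as a function of the five variables $\log t_{k^{(j)}}$, near the point $t_{k^{(j)}}=k\theta^j$. By (4.1), its partial derivatives are bounded, and the one in $\log t_k$ is bounded away from zero. Their sum is $O((k/m)^\beta)$, because it vanishes when $U'$ is an exact power. At the central point the function equals $(\bar b+o(1))(k/m)^\beta$, where $\bar b$ is now a non-zero multiple of $a_1(1-\theta^\beta)(1-\theta^{2\beta})$.

Fix a small $\delta>0$. For regular lists and $k\ge n^\delta$, (5.1) gives
$$T(k)=(\bar b+o(1))(k/m)^\beta+O(\ell/\sqrt k),\tag{5.13}$$
and $|T(k')-T(k)|\le\ell\sqrt{k'-k}/k$ when $k<k'\le2k\le\ell K$.

*The typical behaviour.* Put $z=K_1^{-1/2}n^{-\delta}$. We claim that, with probability tending to one,
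$$\min_{n^\delta\le k\in I_{n_1}}|\mathbf T(k)|>z\ \text{ in the first stage},\qquad k_2^*>n^{2\delta}.\tag{5.14}$$

For the first assertion, (5.13) handles $k\ge\ell K_1$. On a block $[N,2N]$ with $n^\delta\le N\le\ell K_1$, put $h=zN+1$ and use a grid of mesh $\lceil h^2\rceil$. A failure forces $|\mathbf T(k)|\le\ell h/N$ at a grid point $k$. Given $\mathcal F_{[k\theta]}$, this confines $t_k$ in each resample to an interval of length $\ell h$. By Lemma 5.4, the block contributes at most $\ell(h^2/N)^{(r-2)/2}\le\ell n^{-\delta/2}$. There are $O(\log n)$ blocks.

For the second assertion, (5.13) shows that the second-stage minimum of $|\mathbf T|$ is at most $\ell K_2^{-1/2}$. Consider one second-stage resample. With probability tending to one, its first $[n^{2\delta}]+1$ draws are private, and $t_j/j\to1$ uniformly over the indices used by $T(k)$ for $k\in I_{n_2}$, $k\le n^{2\delta}$. Given its predecessors, each of these private order statistics has density at most $2$. The probability that $|T(k)|\le\ell K_2^{-1/2}$ for some such $k$ is thus at most $o(1)+\ell n^{4\delta}K_2^{-1/2}$. This tends to zero for small $\delta$.

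*A rare coincidence.* We no longer condition on the labels. Let $k=\lceil\log n\rceil$, and call label $i$ *high* if $n_1V_i\le2k$. Let $\mathcal B$ record which labels are high, the values $V_i$ of the other labels, which draws have high labels, and the labels of all other draws. Given $\mathcal B$, the positions $n_1V_i$ of the high labels are independent and uniform on $(0,2k)$, and the high draws choose among these labels independently and uniformly.

With probability tending to one, the following statements all hold:

- The number $M$ of high labels is $(2+o(1))kn^\epsilon$.
- Each first-stage resample has $(2+o(1))k$ high draws.
- No second-stage resample has a high draw.
- Relation (5.14) is true.

Call this event $B$. It belongs to $\mathcal B$, because under the first three statements the statistics in (5.14) involve no high draw.

Let $\mathcal S$ be the set of $(s_0,\dots,s_4)$ such that $|s_0-k|\le C$, $|s_j-k\theta^j|\le1$ for $j\ge1$, and $|T(k)|\le z/\sqrt r$ when $t_{k^{(j)}}=s_j$. For any such $s_1,\dots,s_4$, the statistic is $O(1/k)$ at $s_0=k$ and is monotone in $s_0$ with slope of exact order $1/k$. For large $C$, therefore, $\mathcal S$ has volume at least $cz$.

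Work conditionally on $\mathcal B$, on the event $B$. For distinct high labels $i_0,\dots,i_4$, impose three requirements in turn.

1. Their positions lie in $\mathcal S$. This has probability at least $cz/k^5$.

2. The other $M-5$ high positions fall into the six resulting gaps of $(0,2k)$ in proportions within $o(1)$ of the relative lengths, and the original sample has $|\hat\gamma_\theta(k)-\gamma|\ge1/k$. This has conditional probability tending to one. Indeed, the $k+1$ smallest positions are then among these $M-5$. The ratios of the smallest of these are those of uniform order statistics, so by (4.1) $\sqrt k(\hat\gamma_\theta(k)-\gamma)$ has a non-degenerate normal limit.

3. In every first-stage resample, each $i_j$ is drawn once and has exactly $k^{(j)}$ draws before it. The prescribed counts in the six gaps are within $o(k)$ of their means. By Stirling's formula, this has probability at least $M^{-5}e^{-o(k)}$ for each resample, independently.

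The events so defined are disjoint for different ordered five-tuples. Their union has conditional probability at least
$$cM^5\cdot zk^{-5}\cdot M^{-5r}e^{-o(k)}=z\,n^{-5\epsilon(r-1)-o(1)}.$$
On this union $|\mathbf T(k)|\le z$, so (5.14) gives $k_1^*<n^\delta$ and $(k_1^*)^2/k_2^*<1$. Hence $\hat k=k$, and the capped squared error is at least $k^{-2}$. Consequently
$$\mathcal R_n\ge K_0K_1^{-1/2}\,n^{-\delta-5\epsilon(r-1)-o(1)}.$$
Since $K_0K_1^{-1/2}\sim n^{\kappa(1+\epsilon)/2}$ and $\delta$ is arbitrarily small, the theorem follows. □

## A The plug-in factor

For the moment estimator, Corollary 3.3 of DHPP uses
$$\hat C=\Big(\frac{V^2\,\bar b^2}{\bar V^2\,b^2}\Big)^{1/(1-2\hat\rho)},\qquad\hat\rho=-\frac{\log k_1^*}{2\log(n_1/k_1^*)}.$$
Their variance and bias formulas are evaluated at $\hat\rho$ and at the pilot estimate $\hat\gamma_2([\sqrt n])$. By Lemma 5.2, the pilot is within $o(1)$ of $\gamma\ne0$ outside a negligible event. Near $\gamma$, the ratio $V^2/\bar V^2$ is continuous and positive.

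In the three cases of their Theorems 3.1 and 3.2, the formula for $|\bar b/b|$ reduces to
$$\frac{|\rho|}{2(1-\rho)},\qquad1-\sqrt{\frac{1-\gamma}{1-2\gamma}},\qquad\frac{|\rho|(1-\gamma)}{2(1-2\gamma)(1-3\gamma-\rho)}.$$
At the estimated values, the applicable expression lies between $c\min(1,|\hat\rho|)$ and $C$. We always have $|\hat\rho|\ge1/\log n$ for large $n$, and $|\hat\rho|\ge c$ when $k_1^*\ge K_1^{1/4}$. This proves (2.1).

For Pickands' estimator, the factor in their Theorem 4.5 is
$$\hat C=\Big(\frac{(1-\theta^{-2\hat\rho})^2}{1+\theta^{-2}}\Big)^{1/(1-2\hat\rho)}\le1,$$
so our Theorem 4.1 applies to it.
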